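# A Finite Subgradient Algorithm for Convex Minimax and Minisum Problems, with Nearly Optimal Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a finite algorithm for the problem Min $\{F(x);\ x\in\mathbb R^n\}$, where $F$ is any finite convex function with bounded level sets. It stops with points of a ball of radius $\eta$ whose subgradients contain the origin exactly in their convex hull. Suppose that a radius $R$ is known for a level set containing the $\eta$-ball about the starting point. The algorithm is randomized, and its expected number of function and subgradient evaluations is $O(n^2\log^2 n\,\log(R/\eta))+n^{O(1)}$, whatever the conditioning of $F$. We also prove that, for $n\ge30$ and $R\ge128n\eta$, every randomized method needs $\Omega(n^2\log(R/(n\eta)))$ evaluations, even for piecewise linear functions. The cost as $\eta\to0$ is thus determined within a factor $O(\log^2n)$. Only evaluations are counted, and exact real computation is assumed.

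## 1. Introduction

We study the problem

$$\text{(P)}\qquad \operatorname*{Min}_{x\in\mathbb R^n}F(x),\qquad F=\max_i f_i,\qquad f_i=\sum_{j=1}^{\ell}f_{ij},$$

where $n\ge2$ and the finitely many $f_{ij}$ are finite and convex. Chatelon, Hearn and Lowe [3] treat (P) by steepest descent with a subgradient set enlarged by neighboring points. They call a point stationary when this set contains the origin. Their main result (Theorem 5.8 of the report) is that every limit point of the iterates is stationary. It requires a bounded level set, and that each $f_{ij}$ have locally finitely many subgradient sets at its points of nondifferentiability (the LFS condition). It gives no bound on the work.

The methods for which bounds are known fall into two families.

The first family settles for a convex combination of neighboring subgradients of norm at most a tolerance $\tau>0$. It goes back to Goldstein [8] and to gradient sampling [2]. Bounds for convex functions are given by Davis and Drusvyatskiy [5] and by Kornowski and Shamir [13], and cutting planes are used in [6]. For recent results without convexity, see [7, 12]. The upper bounds in these works become infinite as $\tau\to0$.

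The second family produces a combination equal to zero. The simplicial methods of Scarf [16] and Merrill [14] do so on a triangulation, whose size grows like $(R/\eta)^n$. Dadush, Végh and Zambelli [4] obtain exact dual solutions of linear programs with $O(n^2\log(n/\delta))$ oracle calls, where $\delta$ is a condition number of the polyhedron. We know of no published bound that is polynomial in $n$ and $\log(R/\eta)$ and involves neither a tolerance nor a condition number.

Our method belongs to the second family. It needs no LFS condition and only one subgradient at each point. Theorem 5.2 shows that it stops at an exactly stationary point after an expected

$$O\big(n^2\log^2n\,\log(R/\eta)\big)+n^{O(1)}$$

evaluations, with $R$ as in Assumption A.1 below. Theorem 6.2 shows that the factor $n^2$ is necessary. By comparison, approximating the optimal value costs only $O(n)$ evaluations per digit [15]. Exact stationarity is therefore more expensive by a factor of about $n$.

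Three qualifications are in order.

- The algorithm is not that of [3]. Example 1 shows that the latter admits no such bound.
- As in [8], we use subgradients at all neighboring points. For piecewise linear $f_{ij}$ this gives stationarity in the sense of [3]. For a single differentiable function, the latter would require an exact minimizer.
- The additive polynomial has high degree, so the two bounds nearly agree only for very small $\eta/R$. We do not count arithmetic, and we make no claim of practical efficiency.

We use the center of gravity method [15] and rounding by shallow cuts [9]. They are applied to an intersection of translated level sets of $F$, which need not contain a minimizer. The difficulty is that ordinary cuts may make this set ever thinner without making it shorter. We show how to shorten it with $O(n\log^2 n)$ evaluations per cut, however thin it is.

Section 2 contains definitions and geometric tools. Section 3 shows how to obtain either a cut or a stationary point. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 gives the lower bound.

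We write $|x|$ for the Euclidean norm, $N(x,\eta)$ for the closed ball about $x$, and $B=N(0,1)$. For a subspace $U$, $B_U=B\cap U$, and $x^U$ is the orthogonal projection of $x$ on $U$. Ellipsoids are centered at the origin. A quantity is *polynomial* if it is at most $n^C$ for an absolute constant $C$.

## 2. Definitions and Notations

An *evaluation* at $y$ returns $F(y)$ and an arbitrary element of $\partial F(y)$. If this element is zero we stop at once, so we suppose throughout that it is not.

**Assumption A.1.** We are given $x_0$, $\eta>0$ and $R$ such that

$$\{x;\ F(x)\le \max_{N(x_0,\eta)}F\}\subseteq N(x_0,R).$$

Such an $R$ exists whenever one nonempty level set is bounded, as is assumed in [3].

**Definition 2.1.** A point $x$ is *$\eta$-stationary* if $\sum\lambda_ig_i=0$ for some convex combination of subgradients $g_i\in\partial F(y_i)$ with $y_i\in N(x,\eta)$. These data form a *certificate*.

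The set $S(x,\varepsilon,\eta)$ of [3] is the convex hull of the sets $\sum_j\partial f_{ij}(G_{ij})$, over all $i$ with $f_i(x)\ge F(x)-\varepsilon$. Here $G_{ij}$ consists of $x$ and the points of $N(x,\eta)$ at which $f_{ij}$ is not differentiable.

**Property 2.1.** *Let $x$ be $\eta$-stationary, and let $M$ bound the subgradients of the $f_{ij}$ on $N(x,\eta)$. Then:*

(a) $|x-x_0|\le R+\eta$;

(b) $F(x)-2\ell\eta M\le\min F$;

(c) *if the $f_{ij}$ are piecewise linear, $0\in S(x,\varepsilon,\eta')$ for all $\varepsilon\ge2\ell\eta M$ and $\eta'\ge\eta$.*

*Proof.* (a) Otherwise $F(y_i)>F(x_0+y_i-x)$ for every $i$. Then every $\langle g_i,x-x_0\rangle$ is positive, which is impossible.

(b) Averaging the subgradient inequalities gives $F\ge\sum\lambda_i(F(y_i)+\langle g_i,x-y_i\rangle)$ everywhere.

(c) An index binding in $N(x,\eta)$ satisfies $f_i(x)\ge F(x)-\varepsilon$. Suppose that $f_{ij}$ has gradient $g$ at $y\in N(x,\eta)$. The segment from $y$ to $x$ either stays in the closed linear piece of $y$, or leaves it at a point of nondifferentiability. In both cases $g\in\partial f_{ij}(G_{ij})$. The rules for subgradients of sums and maxima now give the result. ||

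By (a) and (b), all limit points of $\eta$-stationary points, as $\eta\to0$, are optimal.

**Example 1.** Apply the method of [3], with $\eta=1$ and $x_0=(3,\frac12)$, to the single LFS function

$$F(p,z)=\max\{z,\ -z+\tau|p|,\ z+|p|-3\},\qquad 0<\tau<\tfrac1{10}.$$

Assumption A.1 holds with $R=11$. At $(3,z)$, with $5\tau\le z\le\frac12$, the set $S$ is the convex hull of $(0,1)$, $(\tau,-1)$ and $(1,1)$. Its element of least norm is a positive multiple of $(2,\tau)$, and the exact line search ends at $(-3,z-3\tau)$. By symmetry, at least $1/(6\tau)-2$ iterations are made. Their number is not bounded in terms of $n$ and $R/\eta$.

**Definition 2.2.** A *wall* in $\mathbb R^n$ is a set $\{x;\ F(x+u)\le\gamma\}$, and $u$ is its *offset*. In a larger space, a wall is a set $\{F\circ\phi\le\gamma\}$, with $\phi$ affine and onto $\mathbb R^n$.

One evaluation decides whether a point is in a wall. If it is not, we obtain a closed half-space that contains the wall and misses the point.

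We use the following classical facts about a convex body $Q\subset\mathbb R^j$ with centroid $o$.

- We have $o-Q\subseteq j(Q-o)$.
- Every half-space containing $o$ contains at least the fraction $1/e$ of the volume of $Q$ (Grünbaum [10]).
- There are $c$ and an ellipsoid $J$ with $c+J\subseteq Q\subseteq c+jJ$. If $Q=-Q$, we can have $J\subseteq Q\subseteq\sqrt j\,J$ (John [11]).

Put $Q^\circ=(Q-Q)/(j+1)^2$, and call $o+Q^\circ$ the *core* of $Q$.

**Lemma 2.2.** *A convex subset of $Q$ whose interior misses a point of the core has volume at most $e^{-1/7}\operatorname{vol}Q$.*

*Proof.* A point of the core has the form $q=o+(w-o)/(j+1)$ with $w\in Q$. The homothety with center $w$ and ratio $j/(j+1)$ maps $Q$ into $Q$ and $o$ to $q$. Hence a half-space containing $q$ contains at least the fraction $e^{-2}$ of $Q$. Finally, $1-e^{-2}<e^{-1/7}$. ||

**Lemma 2.3.** *Let $K\subset\mathbb R^j$, $j\le3n$, be an intersection of $O(n)$ walls. Suppose we know a convex body $Q\supseteq K$ with $\operatorname{vol}Q\le n^{O(n)}\operatorname{vol}K$. Then polynomially many evaluations give $c$ and an ellipsoid $E$ with $c+E\subseteq K\subseteq c+(j+1)^4E$.*

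*Proof.* Take $J\subseteq Q^\circ\subseteq\sqrt jJ$. Test the vertices of a simplex inscribed in $o+J$ and containing $o+J/j$. If all lie in $K$, take $c=o$ and $E=J/j$. Otherwise cut a vertex off $Q$ and repeat. By Lemma 2.2 there are $O(n\log n)$ repetitions. ||

**Definition 2.3.** Let $\kappa_0=12(n+1)^{13}$. A *standard system* consists of a point $c$, an ellipsoid $E$, and at most $2n+1$ walls in $\mathbb R^n$ containing $c+E$. Each wall comes with a half-space obtained by testing a point of $c+\kappa_0E$. The intersection of these half-spaces must lie in $c+\kappa_0E$.

Since that intersection is bounded, the outer normals have the origin in their convex hull. A standard system with small $E$ and small offsets therefore contains a certificate. The selection of walls in the next lemma is a form of the quantitative Helly theorem [1].

**Lemma 2.4.** *If $j=n$ in Lemma 2.3, polynomially many further evaluations give a standard system with the same $c$ and $E$, whose walls are among those of $K$.*

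*Proof.* Take coordinates with $c=0$ and $E=B$, and let $\kappa'=2(n+1)^6$. Start with $Z=\kappa'B$. While $Z$ has a point $w$ of norm $\kappa'$, let $o$ be its centroid. One of the core points $o$ and $o+(w-o)/(n+1)^2$ has norm greater than $(n+1)^4$. It is outside $K$, and we cut it off $Z$.

As $Z\supseteq B$, this stops after $O(n\log n)$ cuts $\langle a,x\rangle\le1$. These satisfy $|a|\le1$, and the convex hull of the vectors $a$ contains $B/\kappa'$.

Keep $n$ of them, $a_1,\dots,a_n$, with largest absolute determinant. Every $a$ is a combination of these with coefficients in $[-1,1]$. Keep also at most $n+1$ vectors whose convex hull contains $-\sum a_i/(n\kappa')$. If $x$ satisfies the retained cuts, then

$$|x|/\kappa'\le\max_a\langle a,x\rangle\le\sum_{i\le n}|\langle a_i,x\rangle|\le2n+n\kappa'.$$

Thus $|x|\le\kappa_0$. ||

A *sample* of a $j$-dimensional ellipsoid $J$ is a set $Y$ of $\nu$ independent uniform points of $J$.

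**Lemma 2.5.** *Fix a convex set $C$ and a finite convex function $f$. Each of the following fails with probability at most $(3/4)^\nu$:*

$$Y\subseteq C\ \Rightarrow\ J/(2j)\subseteq C;\qquad\qquad \max_Yf\ge\max_{J/(2j)}f .$$

*Proof.* Take $J=B$. A convex set missing a point of $B/(2j)$ lies, after a rotation, in $\{x_1\le1/(2j)\}$. This half-space contains at most $3/4$ of $B$, because the ratio of the volumes of the unit balls of dimensions $j-1$ and $j$ is at most $j/2$. For the second assertion take $C=\{f<\max_{J/(2j)}f\}$. ||

We call a sample *good* if the assertion for which it is used holds. If $Y$ is replaced by the $j+1$ vertices of an inscribed simplex containing $J/j$, it is always good.

## 3. Study of the Alternative: a Cut or a Certificate

In this section the thin directions form a subspace $U$, along which the walls are nearly flat. Lemma 4.1 will reduce the general case to this one. Put $b=36n\kappa_0^2$, and let $\Gamma\ge90b$ be a parameter.

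**Definition 3.1.** Let $X$ be a space of dimension $j\le3n$. Let $\pi$ be a linear map of $X$ onto $\mathbb R^d$, $d\ge1$, whose kernel $U$ has dimension $m-1$, where $2\le m\le2n$. Suppose that $U$ has a Euclidean norm, and that the unit vectors $e_1,\dots,e_m\in U$ are the vertices of a regular simplex centered at $0$.

A *flat system* consists of an intersection $K_0$ of $O(n)$ walls, and walls $C_i=\{F_i\le\gamma_i^0\}$, $i=1,\dots,m$. We require that $K^0=K_0\cap\bigcap C_i$ be bounded and that:

(S1) $K_0\supseteq\Gamma B_U$ and $C_i\supseteq\{y\in\Gamma B_U;\ \langle e_i,y\rangle\le1\}$;

(S2) each $\langle e_i,\cdot\rangle$ has a linear extension $\chi_i$ to $X$ with $\chi_i\le b$ on $C_i$ and $\chi_i\ge-b$ on $K^0$.

**Definition 3.2.** A *state* consists of $s\ge0$ and levels $\gamma_i\in[\gamma_i^0,\infty]$. It determines

$$\varphi_i(x)=F_i(x+(s+3b)e_i),\qquad G_i=\{x\in C_i;\ x+se_i\in C_i,\ \varphi_i(x)\le\gamma_i\},$$

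and the set $K=K_0\cap\bigcap G_i$, which must be nonempty. A *frame of ratio $\kappa$* is a pair $(c,E)$, with $E$ an ellipsoid, such that

$$c+E\subseteq K\subseteq c+\kappa E,\qquad E\cap U=\mu B_U\ \text{ for some }\mu>0 .$$

By (S2), $s\le2b$ and $\mu\le b$. Since $F_i\le\gamma_i^0$ on $C_i$, convexity shows that increasing $s$ or decreasing the levels shrinks $K$.

In the *coordinates of a frame* we have $c=0$ and $E=B$, and $\hat e_i=\mu e_i$ is a unit vector. We then identify $\mathbb R^d$ with $V=U^\perp$.

*Remark.* Suppose that $c+E\subseteq K\subseteq c+\kappa_1E$, and that $(K-K)\cap U$ lies between two balls of $U$ whose radii have ratio $\kappa_2$. Contract $E$ along $U$, keeping the $E$-orthogonal complement of $U$ fixed. This gives a frame of ratio $\kappa_1^2\kappa_2$ inside $c+E$.

We first show that flatness persists however small $K$ becomes. Let $\Gamma'=\Gamma/(80b)$.

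**Lemma 3.1.** *In the coordinates of a frame of ratio $\kappa$, the following hold.*

(a) *There is a known $c^*\in K$ with this property. Write $x_\tau=(1-\tau)x+\tau c^*$ for $0<\tau<1$, and let $y\in\tau\Gamma'B_U$. If $G\supseteq K_0$ is convex and $x\in G$, then $x_\tau+y\in G$. The same holds for convex $G\supseteq G_i$, provided that $\langle\hat e_i,y\rangle\le\tau/2$.*

(b) *If $x\in K$, then $\gamma_i^0<\varphi_i(x)\le\gamma_i$, and every $g\in\partial\varphi_i(x)$ satisfies*

$$\langle g,\hat e_i\rangle>0,\qquad |g^U-\langle g,\hat e_i\rangle\hat e_i|\le3\kappa|g|/\Gamma'.$$

*Proof.* We work in the original coordinates of $X$. By (S1) and $s\le 2b$,

$$G_i\supseteq\{y\in(\Gamma-5b)B_U;\ \langle e_i,y\rangle\le-5b\}.\tag{3.1}$$

Put $\lambda=\mu/(40b)$ and $c^*=(1-\lambda)c$. Let $y\in\mu\Gamma'B_U$. Then $c^*+y=(1-\lambda)c+\lambda(y/\lambda)\in K_0$. If also $\langle e_i,y\rangle\le\mu/2$, write

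$$c^*+y=(1-\lambda)(c+\mu e_i)+\lambda y'.$$

Here $|y'|\le\Gamma/2+40b$ and $\langle e_i,y'\rangle\le-10b$. Thus $c^*+y\in G_i$ by (3.1), and (a) follows by convexity.

Let $x\in K$. By (S2), $x+(s+3b)e_i\notin C_i$. Hence $\varphi_i(x)>\gamma_i^0\ge F_i(x)$, which gives $\langle g,e_i\rangle>0$. Scale $g$ so that its maximum on $E$ is $1$. Since $\lambda c=c-c^*\in\kappa E$, we have $\langle g,x\rangle\le2\kappa/\lambda$.

For a unit vector $w\in U$ orthogonal to $e_i$, (S1) gives $\varphi_i(\frac\Gamma2w-5be_i)\le\gamma_i^0$. Therefore

$$\tfrac\Gamma2\langle g,w\rangle\le\langle g,x\rangle+5b\langle g,e_i\rangle\le85b\kappa/\mu .$$

Thus $\langle g,\mu w\rangle\le3\kappa/\Gamma'$, which is (b). ||

We measure progress by the volume of a convex body $Q\supseteq\pi K$. The next lemma either reduces $Q$ or finds a large part of $K$ above its core.

**Lemma 3.2.** *There is a polynomial $\kappa$, independent of $\Lambda$ and $\Gamma$, with the following property. Suppose we have a frame of polynomial ratio $\Lambda$ and a convex body $Q\supseteq\pi K$, and let $\Gamma$ exceed a sufficiently large polynomial multiple of $\Lambda$. If one sample is good, $O(\nu n\log n)$ evaluations give one of the following:*

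(i) *a convex body between $\pi K$ and $Q$ that misses a point of the core of $Q$;*

(ii) *a frame $(c,E)$ of ratio $\kappa$ with $\pi(c+E)$ contained in the core of $Q$.*

*Proof.* Use the coordinates of the given frame, and let $o$ be the centroid of $Q$. Put

$$\tau_1=\frac1{8(d+1)^2},\quad \beta=\frac1{32d^2(d+1)^2},\quad\tau_2=\frac\beta3,\quad\zeta=\frac{\tau_1}4,\quad T=3m\Lambda .$$

We require $\tau_2\Gamma'\ge4mT$. All vectors $y$ used below in Lemma 3.1(a) then have admissible length.

Write $p_\tau=(1-\tau)p+\tau\pi c^*$, and let $p\mapsto p^\tau$ be the inverse map. If $p\in o+\frac14Q^\circ$ and $\tau\le\tau_1$, then $p^\tau$ is in the core. Let $P\supseteq K$ denote the intersection of $\Lambda B\cap\pi^{-1}Q$ with the half-spaces found below.

*A test for $p\in o+\frac14Q^\circ$.* Let $x=(p,0)\in V\oplus U$. If $x'\in P$ and $\pi x'=p^\tau$, then $x'_\tau=(p,z')$ with $|z'|\le\Lambda$.

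Suppose that $x\notin K_0$, or that $x-\Lambda\hat e_i\notin G_i$ for some $i$. Apply Lemma 3.1(a) to the resulting half-space and to $x'$, with $y=-z'$ or $y=-z'-\Lambda\hat e_i$. It shows that no such $x'$ exists for $\tau=\tau_1$. Then $\pi P$ satisfies (i).

Otherwise, bisection gives $t_i\in[-\Lambda,T]$ with $x+t_i\hat e_i\in G_i$. Moreover, either $t_i=T$, or we have a half-space containing $G_i$ and missing $x+t_i'\hat e_i$ for some $t_i'\le t_i+\zeta$. Let $\bar t$ be the mean of the $t_i$. Define $z\in U$ by $\langle\hat e_i,z\rangle=t_i-\bar t$, so that $|z|\le\sqrt m\,T$.

If $\bar t\ge0$ and $w\in\bar tB_U$, apply Lemma 3.1(a) to $x+t_i\hat e_i$ with $y=(1-\tau_2)(z+w-t_i\hat e_i)$, and similarly to $x\in K_0$. This gives

$$x_1+\tfrac12\bar tB_U\subseteq K,\qquad x_1=(x+z)_{\tau_2}.\tag{3.2}$$

Hence $\bar t\le2\Lambda$ in all cases, and no $t_i$ equals $T$. Applying Lemma 3.1(a) to the $m$ half-spaces, we find for $\tau\in\{\tau_1,\tau_2\}$ that

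$$\langle\hat e_i,z'\rangle<t_i+\zeta-\tau/2\qquad\text{whenever }x'\in P,\ \pi x'=p^\tau.\tag{3.3}$$

The left sides sum to zero. So if $\bar t\le\zeta$, then $p^{\tau_1}\notin\pi P$, and (i) holds. If $\bar t>\zeta$, we say that $p$ *passes*.

*Construction of the frame.* Choose an ellipsoid with $J\subseteq\frac14Q^\circ\subseteq dJ$, and a sample $Y$ of $J$. Test $o$ and the points of $o+Y$. We may suppose that all pass. By (3.2) they lie in the convex set $\{p;\ p_{\tau_2}\in\pi K\}$. As the sample is good,

$$\pi K\supseteq o_{\tau_2}+2\beta(Q-Q)\supseteq o^{\tau_2}+\beta(Q-Q).\tag{3.4}$$

From now on $\bar t$ and $x_1$ refer to the test of $o$. By (3.3), $\langle\hat e_i,z'-z\rangle\le2\bar t$ for all $i$, so the section of $P$ above $o^{\tau_2}$ has diameter at most $8m\bar t$. By (3.4) and convexity, this section contains a copy of any other section reduced in the ratio $\beta/2$. All sections therefore have diameter at most $16m\bar t/\beta$.

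For $x'\in P$, the point $x_1+\beta(x'-x_1)$ lies in the same section of $P$ as a point of $K$, by (3.4). With (3.2), we obtain $\beta(x'-x_1)\in(1+32m/\beta)(K-x_1)$. Thus the known set

$$P_1=x_1+\frac{\beta^2}{33m}(P-x_1)$$

lies in $K$. Its projection lies in $o+(\tau_2+\beta^2)(Q-Q)$, and so in the core. Take a John ellipsoid of $P_1$ and apply the Remark, noting that

$$\bar tB_U\subseteq(K-K)\cap U\subseteq(16m\bar t/\beta)B_U .$$

The resulting ratio depends only on $j$, $m$ and $\beta$. ||

It remains to cut near a given frame with a normal that vanishes on $U$. Such a normal may be arbitrarily small compared with the subgradients that produce it. We avoid searching for its scale by comparing three sets of subgradients.

**Lemma 3.3.** *For each polynomial $\kappa$ there is a polynomial $\Lambda$, independent of $\Gamma$, with the following property. Suppose we have a frame of ratio $\kappa$, and let $\Gamma$ exceed a sufficiently large polynomial. If at most $3m$ samples are good, $O(\nu n)$ evaluations give one of the following, in the coordinates of the frame:*

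(i) *subgradients of the $\varphi_i$ at the points $\hat e_i/2$ with the origin in their convex hull;*

(ii) *a new state with set $K'\subseteq K$, a frame of ratio $\Lambda$ for it, and $0\ne v\in V$ with $\langle v,x\rangle\le|v|$ on $K'$.*

*Proof.* Put

$$\delta_1=\frac1{64\kappa},\qquad r=\frac{\delta_1}{2j},\qquad\delta=\frac r{192m^2},$$

and require $3\kappa/\Gamma'\le r/(2m)$. Write $L_i(x)=\{\varphi_i\le\varphi_i(x)\}$. By Lemma 3.1(b), any value of $\varphi_i$ on $B$ may serve as a new level.

**A.** For each $i$, let $w_i$ maximize $\varphi_i$ on a sample of $\delta_1B$. Then $L_i(w_i)\supseteq rB$. Let $g$ be the subgradient at $w_i$, scaled to unit length.

If $|g^U|\le1/(4\kappa)$ for some $i$, lower $\gamma_i$ to $\varphi_i(w_i)$. On the new set, $\langle g^V,x\rangle\le\delta_1+\frac14\le|g^V|$. Thus (ii) holds, with the frame $(0,rB)$.

Otherwise Lemma 3.1(b) gives $\langle g,\hat e_i\rangle\ge1/(8\kappa)$ for each $i$. Consider a point

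$$x=\alpha\hat e_i+y,\qquad \tfrac14\le\alpha\le\tfrac12,\qquad|y|\le\delta .$$

It satisfies $\langle g,x-w_i\rangle\ge0$, so that

$$L_i(x)\supseteq L_i(w_i)\supseteq rB.\tag{3.5}$$

A subgradient $h$ of $\varphi_i$ at $x$ therefore has $\langle h,x\rangle\ge r|h|$, and hence $\langle h,\hat e_i\rangle\ge r|h|$. All remaining evaluations are at such points. We scale their subgradients so that $\langle h,\hat e_i\rangle=1$. Then

$$|h|\le1/r,\qquad|h^U-\hat e_i|\le1/(2m).$$

For any such family $h_1,\dots,h_m$, one for each index, it follows that

$$\operatorname{Conv}\{h_1^U,\dots,h_m^U\}\supseteq B_U/(2m).\tag{3.6}$$

In particular, if $|h^U|\le2$, some convex combination $\bar h$ of the family satisfies $h+4m\bar h\in V$.

**B.** Let $g_i$ be the scaled subgradient at $z_i=\hat e_i/2$. Let $v_0\in V$ be a convex combination of the $g_i$. If $v_0=0$, then (i) holds, so suppose $v_0\ne0$.

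The vectors $g_i-v_0$ are linearly dependent, and their projections span $U$. Hence

$$D=\{x;\ \langle g_i-v_0,x\rangle=0\text{ for all }i\}$$

is a complement of $U$. Write $x=x_D+x_U$ accordingly. By (3.6), $|x_U|/(2m)\le\max_i\langle g_i-v_0,x\rangle\le2|x|/r$, and so $|x_D|\le5m|x|/r$.

Call $\|h\|=|h^D|$ the *tilt* of $h$. Every $g_i$ has tilt $\|v_0\|>0$.

**C.** Let $x_i'$ maximize $\varphi_i$ on $z_i+Y$, where $Y$ is a sample of $\delta B_D$. Let $h_i$ be its scaled subgradient. Put

$$t=\max\{\|v_0\|,\|h_1\|,\dots,\|h_m\|\},\qquad\theta=16m\delta t\le\tfrac1{12}.$$

Let $x_i''$ maximize $\varphi_i$ on $(1-\theta)z_i+Y'$, for a new sample $Y'$ of $\delta B_D$. Define the new state by the levels $\min\{\varphi_i(x_i'),\varphi_i(x_i'')\}$ and by increasing $s$ by $\mu(1-\theta)^2/2$. Then

$$\tfrac12B\cap K''\subseteq K'\subseteq K\cap K'',\qquad K''=\bigcap_i\Big(\big(L_i(x_i')\cap L_i(x_i'')\big)-(1-\theta)^2z_i\Big).$$

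The two level sets contain the translates of $\frac{\delta}{2j}B_D$ centered at $z_i$ and $(1-\theta)z_i$, respectively. Taking convex combinations with (3.5) gives

$$K'\supseteq\frac\delta{8j}B_D+\theta rB.\tag{3.7}$$

The subgradient inequality at $x_i'$ gives

$$\langle h_i,x\rangle\le\theta+\delta t\le2\theta\qquad(x\in K').\tag{3.8}$$

Thus $x\in K'$ implies $|x_D|\le5m\kappa/r$ and, by (3.6),

$$|x_U|\le2m(2\theta+t|x_D|)\le\theta\big(4m+m\kappa/(r\delta)\big).$$

With (3.7), this shows that the ellipsoid $(8j|x_D|/\delta)^2+(|x_U|/(\theta r))^2\le1$ is a frame. Its ratio is polynomial and does not involve $\theta$.

**D.** We now find $v$. There are two cases.

*Case 1: $\varphi_i(x_i'')\le\varphi_i(z_i)$ for all $i$.* Then $\langle g_i,x\rangle\le\theta$ on $K'$. If $t\le8m\|v_0\|$, take $v=v_0$. Otherwise $t=\|h_i\|$ for some $i$. We then take $v=h_i+4m\bar g\in V$, with $\bar g$ a convex combination of $g_1,\dots,g_m$, so that $|v|\ge\|v\|\ge t/2$. For either choice, on $K'$,

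$$\langle v,x\rangle\le12m\theta|v|/t=r|v|\le|v| .$$

*Case 2: $\varphi_i(x_i'')>\varphi_i(z_i)$ for some $i$.* Let $h$ be the scaled subgradient at $x_i''$. From $\langle h,z_i-x_i''\rangle\le0$ we get $\theta/2\le\delta\|h\|$, that is, $\|h\|\ge8mt$. Take $v=h+4m\bar h\in V$, with $\bar h$ a convex combination of $h_1,\dots,h_m$. Then $|v|\ge\|h\|/2$. By (3.8), on $K'$,

$$\langle v,x\rangle\le\theta/2+\delta\|h\|+8m\theta\le18m\delta\|h\|\le|v| .\qquad ||$$

A *cycle* consists of Lemma 3.2 followed, in its case (ii), by Lemma 3.3. When the latter gives $v$, we intersect $Q$ with $\{\langle v,\cdot\rangle\le|v|\}$. The boundary of this half-space passes through the core point $v/|v|$.

By Lemma 2.2, a cycle with good samples therefore has one of two outcomes. Either Lemma 3.3(i) occurs, or $\operatorname{vol}Q$ is multiplied by at most $e^{-1/7}$ and we again have a frame of ratio $\Lambda$.

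## 4. Description of the Algorithm

We first construct a flat system. The idea is that a wall is nearly flat where it touches an inscribed ball. We push several balls against the walls until the normals at the contact points balance.

**Lemma 4.1.** *Consider a standard system in coordinates with $c=0$ and $E=B$. Let $\mathbb R^n=V\oplus W$ be orthogonal, with $1\le k=\dim W<n$, and let $\Gamma\ge 90b$ be polynomial. Polynomially many evaluations give a flat system on a space $X=\mathbb R^n\times\Sigma$, with $\pi(x,\sigma)=x^V$, such that:*

(a) *the state $s=0$, $\gamma_i=\infty$ has a known frame whose ratio is polynomial and independent of $\Gamma$;*

(b) *for $(x,\sigma)\in K^0$, the point $x$ lies in a fixed translate of $\kappa_0B$, and $|x^W-Ax^V|\le\frac12$, where $A:V\to W$ is linear of norm at most $4n^4\kappa_0$;*

(c) *there are $\bar p\in V$ and a polynomial $\Theta$ with this property. Take the walls of any state, fix $\sigma$ at its value at a point of $K^0$, and translate by $\bar p$. The resulting walls in $\mathbb R^n$ have offsets that differ from the original ones by vectors of $\Theta B_W$.*

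*Proof.* Put $\Gamma_1=2n^4\Gamma$. Choose $\Delta>0$ with $1/\Delta$ polynomial, and so small that

$$r_1:=\frac{\sqrt\Delta}{4n}\ge8n\kappa_0\Gamma_1^2\Delta .$$

Let $K$ be the intersection of the given walls. Write the known half-spaces as $\langle a,x\rangle\le1$, where $|a|\le1$, and let $C_a$ be the wall belonging to $a$. Let $\hat a\in W$ be a unit vector with $a^W=|a^W|\hat a$.

*Contact points.* Let $w_0,\dots,w_k$ be unit vectors forming a regular simplex in $W$. For $\xi=(p,z_0,\dots,z_k)\in V\times W^{k+1}$ put $x_l=p+z_l$, and solve

$$\operatorname{Max}\ \sum_l\langle w_l,z_l\rangle-\frac\Delta2|\xi|^2\qquad\text{s.t.}\quad\langle a,x_l\rangle+\tfrac12|a^W|\le1\ \text{ for all }a,l.\tag{4.1}$$

Feasibility implies $|x_l|\le\kappa_0$, and the optimal value is in $[0,n\kappa_0]$.

For each pair $(l,a)$ put $o=x_l+(\frac12-\Delta)\hat a$. Consider the points $o$, $o-\frac12\sqrt\Delta\,\hat a$ and $o\pm\frac12\sqrt\Delta\,w$, where $w$ runs through an orthonormal basis of $W\cap\hat a^\perp$. They lie in $x_l+\frac12B_W$. Test whether their multiples by $1-\Delta$ lie in $K$.

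If a test fails, add the resulting half-space to (4.1) and solve again. The new constraint is violated by at least $\Delta$, so strong concavity lowers the optimal value by at least $\Delta^3/2$. After polynomially many repetitions all tests succeed. With $\bar o=(1-\Delta)o$, we then have

$$K\supseteq\bar o+\{y\in r_1B_W;\ \langle\hat a,y\rangle\le0\}.\tag{4.2}$$

For a binding pair, $\langle a,\bar o\rangle\ge1-2\Delta$. All the points $\bar o$ have $V$-component $\bar p=(1-\Delta)p$.

*Selection.* Take optimal multipliers $\lambda_{la}\ge0$, at most $n^2$ of them nonzero. They satisfy

$$\sum_a\lambda_{la}a^W=w_l-\Delta z_l,\qquad\sum_{l,a}\lambda_{la}a^V=-\Delta p .$$

Binding pairs have $\langle a,x_l\rangle\ge\frac12$. Taking the inner product of these equations with $\xi$ therefore gives $\sum\lambda_{la}\le2n\kappa_0$. For each unit $w\in W$, some $l$ has $\langle w_l-\Delta z_l,w\rangle\ge1/(2n)$. Hence some pair has $\langle\lambda_{la}a,w\rangle\ge1/(2n^3)$.

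Keep the $k$ pairs whose vectors $\lambda_{la}a^W$ have largest absolute determinant, and number them first. By Carathéodory's theorem, reweight the others so that at most $n+1$ remain, preserving $\sum\lambda_{la}$ and $\sum\lambda_{la}a$. We obtain at most $2n$ vectors $g_i=\lambda_ia_i$ with

$$\sum\lambda_i\le2n\kappa_0,\qquad\Big|\sum g_i\Big|\le2n\kappa_0\Delta,\qquad\sum_{i\le k}|\langle g_i,w\rangle|\ge\frac{|w|}{2n^3}\quad(w\in W).\tag{4.3}$$

Call $i$ *active* if $|g_i^W|\ge1/\Gamma_1$. The first $k$ indices are active, by (4.3). Number the active indices $1,\dots,m$. For all indices put

$$q_i=\min\{\Gamma_1,1/|g_i^W|\}\,\hat a_i,\qquad D_i=C_{a_i}-\bar o_i+\Delta q_i .$$

By (4.2),

$$\{y\in\tfrac12r_1B_W;\ \langle\hat a_i,y\rangle\le\Delta|q_i|\}\subseteq D_i\subseteq\{x;\ \langle g_i,x\rangle\le(2\lambda_i+1)\Delta\}.\tag{4.4}$$

The sum of the active $g_i^W$ has norm at most $2n\kappa_0\Delta+2n/\Gamma_1\le1/(4n^3)$. By the last inequality of (4.3), there are $\epsilon_i\in[-\frac12,\frac12]$, zero for $i>k$, with $\sum_{i\le m}(1+\epsilon_i)g_i^W=0$. In particular $m>k$.

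*The flat system.* Let

$$\Sigma=\{\sigma\in\mathbb R^m;\ \sigma_1=\dots=\sigma_k=0,\ \textstyle\sum\sigma_i=0\},\qquad U=W\times\Sigma .$$

For active $i$ put

$$C_i=\{(x,\sigma);\ x+\sigma_iq_i\in D_i\},\qquad\psi_i=\langle g_i,x\rangle+\sigma_i,\qquad\chi_i=2(1+\epsilon_i)\psi_i/\Delta .$$

Define $K_0$ by the conditions $x\in K-\bar o_1+\Delta\Gamma_1\hat a_1$ and $x\in D_i$ for all inactive $i$.

The map $(\chi_i)$ is an isomorphism of $U$ onto the vectors of $\mathbb R^m$ with sum zero. Give $U$ the norm defined by $|y|^2=\frac{m-1}m\sum\chi_i(y)^2$. The $\chi_i$ are then represented on $U$ by unit vectors $e_i$ forming a regular simplex.

For $(z,\sigma)\in\Gamma B_U$ we have $|\psi_i|\le\Gamma\Delta$. By (4.3), $|z|\le\Gamma_1\Delta$ and $|z+\sigma_iq_i|\le4n\kappa_0\Gamma_1^2\Delta\le r_1/2$. Also $\chi_i\le1$ implies $\psi_i\le\Delta$. Hence (4.2) and (4.4) give (S1).

Put $\psi_i=\langle g_i,x\rangle$ for inactive $i$. On $K^0$ we have $|x|\le3\kappa_0$, so the sum of all the $\psi_i$ is at least $-6n\kappa_0^2\Delta$. Their upper bounds in (4.4) add up to at most $6n\kappa_0\Delta$. Thus $|\psi_i|\le12n\kappa_0^2\Delta$ on $K^0$. Together with (4.4), this gives (S2).

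*The three properties.* Let $A$ be the map whose graph is $\{x;\ \langle g_i,x\rangle=0,\ i\le k\}$. Then (b) follows from (4.3) and the bound on the $\psi_i$. On $K^0$, $|\sigma|$ is polynomial. Apart from $\bar p$, every translation used here or in Definition 3.2 therefore amounts to a vector of $W$ of polynomial length. This proves (c).

Let $\Delta'=\Delta/(2n\kappa_0)$. Each $D_i$, and the translate of $K$ defining $K_0$, contains $\Delta'B_W$. Each also contains a unit ball centered in $-\bar p+2\kappa_0B_W$. By convexity they all contain $-\tau\bar p+\tau B$, where $\tau=\Delta'/(4\kappa_0)$.

Thus, in the coordinates $(x,\sigma)$, $K^0$ contains a ball of radius $\tau/(2\Gamma_1)$ and lies in a ball of polynomial radius. Lemma 2.3 applies. By (S1) and (S2),

$$2B_U\subseteq(K^0-K^0)\cap U\subseteq2b\sqrt m\,B_U,$$

and the Remark of Section 3 gives (a). ||

We now fix the parameters in the following order.

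1. Take $\kappa$ from Lemma 3.2.
2. Take $\Lambda$ large enough for Lemmas 3.3 and 4.1(a).
3. Take a polynomial $\Gamma$ large enough for Lemmas 3.2 and 3.3. This determines $\Theta$.
4. Take $N$ to be a sufficiently large power of $n$. In particular, it is to exceed the number of evaluations in Steps 1 and 3 below.
5. Take $\nu=O(\log n)$ with $(6n+1)N(3/4)^\nu\le\frac12$.
6. Put $\rho=\eta^2/\big(9n^2(\Theta+\kappa_0)^2R\big)$.

For a standard system, let $\alpha_1\ge\dots\ge\alpha_n$ be the semi-axes of $E$. Let $d$ be the number of them that exceed $\rho$, and put $\Psi=\sum_{i\le d}\ln(\alpha_i/\rho)$.

**Step 0.** Let $Q=N(x_0,R)$. Let $\gamma$ be the maximum of $F$ on a regular simplex inscribed in $N(x_0,\eta)$. Repeat the following.

- Find the vertex $y$ with largest value of $F$ in the simplex used for $Q$ in Lemma 2.3.
- Replace $\gamma$ by $\min\{\gamma,F(y)\}$.
- If now $\gamma=F(y)$ and $\operatorname{vol}Q\le\operatorname{vol}(\rho B)$, leave the loop. Otherwise cut $Q$ through $y$ with the subgradient at $y$.

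Apply Lemma 2.4 to the wall $\{F\le\gamma\}$ and the ellipsoid of the last simplex. Go to Step 1.

**Step 1.** If $d=0$, stop with the certificate contained in the standard system. Otherwise let $V$ be spanned by the $d$ longest axes of $E$, and $W$ by the others. Apply Lemma 4.1. Let $Q$ be the translate of $\kappa_0E\cap V$ given by its part (b).

**Step 2.** Perform $N$ cycles. If Lemma 3.3(i) gives a certificate of radius at most $\eta$, stop.

**Step 3.** Fix $\sigma$ at its value at the center of the last frame, and translate the walls by $\bar p$. Their intersection in $\mathbb R^n$ lies between a known ellipsoid and its dilation by $\Lambda$. Lemmas 2.3 and 2.4 give a new standard system, with quantities $d'$ and $\Psi'$.

**Step 4.** Accept the new system if the largest offset has grown by at most $\Theta\rho$ and

$$\big(d'<d\ \text{ and }\ \Psi'\le\Psi+n\ln\kappa_0\big)\qquad\text{or}\qquad\big(d'=d\ \text{ and }\ \Psi'\le\Psi-N/10\big).\tag{4.5}$$

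Otherwise keep the old system. Return to Step 1.

One passage through Steps 1–4 is a *round*. After a bad sample, an instruction may be impossible to carry out, or a lemma may exceed its bound on evaluations. We then abandon the round and keep the old system. The properties in Definition 2.3 are verified by the evaluations made in Lemmas 2.3 and 2.4. An accepted system is therefore standard, whatever the samples were.

## 5. Proof of Convergence

We first show that good samples guarantee progress.

**Lemma 5.1.** *Suppose that $1\le d<n$, that the offsets have length at most $u$, and that $u+(\Theta+1)\rho\le\eta$. If all samples of a round are good, then the round stops with a certificate or its new system is accepted.*

*Proof.* Lengths now refer to the original metric of $\mathbb R^n$. The unit ball of $W$ in Lemma 4.1 is $E\cap W\subseteq\rho B$. Hence offsets grow by at most $\Theta\rho$.

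Suppose that Lemma 3.3(i) occurs. The $x$-components of its subgradients are positive multiples of subgradients of $F$. Its $m$ points have the same image under $\pi$. By Lemma 4.1(b) and (c), the corresponding arguments of $F$ lie within $u+(\Theta+1)\rho$ of one point. This is a certificate.

Otherwise the cycles multiply $\operatorname{vol}Q$ by at most $e^{-N/7}$. Let $E'$ be the new ellipsoid, with semi-axes $\alpha_i'$. Let $\beta_1\ge\dots\ge\beta_d$ be the semi-axes of its projection on $V$, and put $\beta_i=0$ for $i>d$. A translate of this projection lies in $Q$, so that

$$\prod_{i\le d}\beta_i\le e^{-N/7}\kappa_0^d\prod_{i\le d}\alpha_i.\tag{5.1}$$

By Lemma 4.1(b), $E'\subseteq\kappa_0E$, and so $\alpha_i'\le\kappa_0\alpha_i$.

The axes of $E$ in $W$ are shorter than those in $V$. The bound on the norm of $A$ thus also holds in the original metric. Every $x\in E'$ is within $\rho/2$ of $x^V+Ax^V$. Comparing singular values gives

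$$\alpha_i'\le5n^4\kappa_0\beta_i+\rho/2 .$$

Hence $d'\le d$. If $d'<d$, the first alternative of (4.5) holds. If $d'=d$, then $\alpha_i'\le10n^4\kappa_0\beta_i$ for $i\le d$. By (5.1) and the choice of $N$,

$$\Psi'\le\Psi+n\ln(10n^4\kappa_0^2)-N/7\le\Psi-N/10 .\qquad ||$$

We can now prove the main theorem.

**Theorem 5.2.** *Let $F$ be a finite convex function on $\mathbb R^n$, $n\ge2$, satisfying Assumption A.1. With probability one, the algorithm stops with an $\eta$-stationary point and a certificate. The expected number of evaluations is at most*

$$C\,n^2\log^2n\,\log(R/\eta)+n^C,$$

*where $C$ is an absolute constant. With simplices in place of samples, the algorithm is deterministic and makes at most $C\,n^3\log n\,\log(R/\eta)+n^C$ evaluations.*

*Proof.* Consider Step 0. We always have $\{F\le\gamma\}\subseteq Q$, and at the start this level set contains $N(x_0,\eta/n)$. Whenever $\gamma$ is set to $F(y)$, the level set contains an ellipsoid of volume at least $(n+1)^{-4n}\operatorname{vol}Q$. Until the last repetition its volume is therefore at least $(n+1)^{-4n}\operatorname{vol}(\rho B)$.

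By Lemma 2.2, the loop makes $O(n\log(R/\rho))$ repetitions, of $n+1$ evaluations each. The first standard system has zero offsets, $d<n$, and $\Psi\le n\ln(R/\rho)$.

By (4.5), $d$ never increases. Since $\Psi\ge0$ and $N\ge10n^2\ln\kappa_0$, the number of accepted systems is at most

$$T=n+1+\frac{10n}N\ln\frac R\rho .$$

Thus $T+1\le3n\sqrt{R/\rho}$, and the choice of $\rho$ gives

$$(T+1)(\Theta+\kappa_0)\rho\le\eta .$$

Offsets never exceed $T\Theta\rho$. It follows that Lemma 5.1 applies to every round with $d\ge1$, and that the certificate in Step 1 has radius at most $\eta$.

A round uses at most $(6n+1)N$ samples. Given the past, they are all good with probability at least $\frac12$. The expected number of rounds is therefore at most $2(T+1)$. Each costs $O(N\nu n\log n)$ evaluations. The expected total is

$$O\big(\nu n^2\log n\,\log(R/\rho)\big)+n^{O(1)} .$$

Finally, $\log(R/\rho)=2\log(R/\eta)+O(\log n)$ and $\nu=O(\log n)$. With simplices, $\nu\le3n+1$ and no round fails. ||

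## 6. A Lower Bound

We now show that the factor $n^2$ cannot be reduced. We use the nested halving of a cube familiar from [15]. As in lower bounds for finite sums [17], the information is distributed among many functions. Here they are the members of a maximum, and exact stationarity forces us to use all of them.

Suppose that $n\ge30$ and $R\ge128n\eta$. Scale so that $R=2n$, and take $x_0=0$. Put

$$k=\lfloor n/2\rfloor,\quad m=k+1,\quad d=n-k,\quad L=\Big\lfloor\log_2\frac R{8n\eta}\Big\rfloor\ge4,\quad T=dL .$$

Write $x=(p,z)\in\mathbb R^d\times\mathbb R^k$. Let $e_1,\dots,e_m$ be unit vectors forming a regular simplex in $\mathbb R^k$.

A word $\omega\in\{-1,1\}^T$ selects a subcube of $[-1,1]^d$ by $T$ halvings, with the coordinates taken cyclically. At stage $t$ it keeps the half $\omega_t(p_{j(t)}-c_t(\omega))\ge0$. The midpoint $c_t(\omega)$ depends only on the earlier letters $\omega_{<t}$. The final cube has half-side $2^{-L}\ge4\eta$.

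The hidden data are a word $\omega^*$ and indices $i_1,\dots,i_T\in\{1,\dots,m\}$. For small $\epsilon>0$ define

$$A_{i,\omega}(p,z)=\langle e_i,z\rangle+\sum_t\epsilon^t\omega_t\big(p_{j(t)}-c_t(\omega)\big)-\sum_{t:\ i_t=i,\ \omega_{<t}=\omega^*_{<t}}m\epsilon^t\big(\omega_t^*p_{j(t)}+3\big).$$

We call the terms of the last sum *hidden*. Let $F$ be the maximum of all the $A_{i,\omega}$ and of the *outer pieces* $\langle e_i,z\rangle\pm p_j-2$.

For small $\epsilon$, we have $F\le1$ on $N(0,\eta)$. The outer pieces give $\{F\le1\}\subseteq N(0,3k)$, so Assumption A.1 holds. Only outer pieces are binding when $\max_j|p_j|\ge3$.

**Lemma 6.1.** *For sufficiently small $\epsilon$, an $\eta$-stationary point determines a list of at most $2^d$ words that contains $\omega^*$.*

*Proof.* Let $(p,z)$ be $\eta$-stationary. It is bounded by Property 2.1(a), so the estimates below are uniform. Some convex combination of gradients of pieces, each binding somewhere in the $\eta$-ball, is zero. Its $z$-component shows that each index $i$ has total weight $1/m$.

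Let $g_i^*$ be the $p$-gradient of $A_{i,\omega^*}$. Then $\sum_ig_i^*=0$. Let $p^*$ be the center of the cube of $\omega^*$. For a piece with index $i$ and $p$-gradient $g$, consider $\langle g-g_i^*,p^*-p\rangle$. The weighted sum of these numbers is zero.

For a binding outer piece, the number is at most $-1+\eta+O(\epsilon)<0$. Now let $\omega$ first differ from $\omega^*$ at $t$. Then

$$A_{i,\omega}-A_{i,\omega^*}=-2\epsilon^t\omega_t^*\big(p_{j(t)}-c_t(\omega^*)\big)+O(\epsilon^{t+1}),\tag{6.1}$$

and the same expansion holds for the gradients. If $A_{i,\omega}$ is binding in the ball, (6.1) gives $\omega_t^*(p_{j(t)}-c_t)\le2\eta$. But $\omega_t^*(p^*_{j(t)}-c_t)\ge4\eta$. The number is thus at most $-4\eta\epsilon^t+O(\epsilon^{t+1})<0$.

Hence only pieces $A_{i,\omega^*}$ have positive weight, and one of them is binding in the ball. By (6.1), $\omega_t^*(p_{j(t)}-c_t(\omega^*))\ge-2\eta$ for every $t$. This leaves at most two intervals in each coordinate. ||

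**Theorem 6.2.** *Let $n\ge30$ and $R\ge128n\eta$. Suppose that a randomized method makes at most $H$ evaluations, and returns an $\eta$-stationary point with probability at least $\frac12$ for every piecewise linear convex $F$ satisfying Assumption A.1. Then, even if no certificate is required,*

$$H>\frac{n^2}{512}\Big\lfloor\log_2\frac R{8n\eta}\Big\rfloor .$$

*Proof.* Choose the hidden data uniformly at random. Let an evaluation return the gradient of the first binding piece in a fixed order. It suffices to bound the probability of success of a deterministic method.

We simulate the evaluations while disclosing $(i_t,\omega_t^*)$ for $t\le t_0$, starting with $t_0=0$. A point with $\max_j|p_j|\ge3$ needs no hidden data. At any other point, each hidden term lowers its piece. Compute all pieces without the hidden terms having $t>t_0$, and take the first maximal one.

If this piece has no omitted term, it gives the correct answer. Otherwise it is some $A_{i,\omega}$. Let $t$ be the least index of its omitted terms. We call this a *hit at $t$*, set $t_0=t$, and compute again. At a hit, the piece itself determines $i_t=i$ and $\omega^*_{<t}=\omega_{<t}$.

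Suppose that the method succeeds after $r$ hits. By replaying the simulation, we can recover the hidden data from:

- the $r$ indices $t$ at which hits occur, in $\binom Tr$ ways;
- the evaluations during which they occur, in at most $\binom{H+r}r$ ways;
- the letters $\omega_t^*$ at the hits, in $2^r$ ways;
- the other $T-r$ indices $i_t$, in $m^{T-r}$ ways;
- the position of $\omega^*$ in the list of Lemma 6.1, in $2^d$ ways.

There are $(2m)^T$ choices of hidden data. Since $m\ge16$,

$$\binom{H+r}r\le(m/8)^r(1-8/m)^{-H}\le(m/8)^re^{16H/m}.$$

The probability of success is therefore at most

$$2^{d-T}\sum_r\binom Tr\binom{H+r}r\Big(\frac2m\Big)^r\le2^d\Big(\frac58\Big)^Te^{16H/m}.$$

We have $d\le T/4$ and $T\ge60$. If $H\le mT/128$, the right side is at most $(0.85)^T<\frac12$. Since $md\ge n^2/4$, the theorem follows. ||

By Markov's inequality, the same order of lower bound holds for the expected number of evaluations of a method that always succeeds. Thus, as $\eta\to0$, the least expected cost of exact stationarity, divided by $\log(R/\eta)$, lies between constant multiples of $n^2$ and $n^2\log^2n$ for all $n\ge30$.

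## References

[1] I. Bárány, M. Katchalski and J. Pach, "Quantitative Helly-type theorems", *Proc. Amer. Math. Soc.* 86 (1982) 109–114.

[2] J. V. Burke, A. S. Lewis and M. L. Overton, "A robust gradient sampling algorithm for nonsmooth, nonconvex optimization", *SIAM Journal on Optimization* 15 (2005) 751–779.

[3] J. Chatelon, D. Hearn and T. J. Lowe, "A subgradient algorithm for certain minimax and minisum problems", Research Report 77-1, University of Florida (1977); *Mathematical Programming* 15 (1978) 130–145.

[4] D. Dadush, L. A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model", SODA (2022); arXiv:2606.11820.

[5] D. Davis and D. Drusvyatskiy, "Complexity of finding near-stationary points of convex functions stochastically", preprint (2018).

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions", arXiv:2112.06969.

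[7] Y. Ding and Y. Yuan, "Exponential deterministic query complexity of Goldstein stationarity", arXiv:2609.38082.

[8] A. A. Goldstein, "Optimization of Lipschitz continuous functions", *Mathematical Programming* 13 (1977) 14–22.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[10] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[11] F. John, "Extremum problems with inequalities as subsidiary conditions", in *Studies and Essays Presented to R. Courant* (Interscience, 1948) 187–204.

[12] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization", arXiv:2609.17780.

[13] G. Kornowski and O. Shamir, "On the complexity of finding small subgradients in nonsmooth optimization", arXiv:2209.10346.

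[14] O. H. Merrill, "Applications and extensions of an algorithm that computes fixed points of certain upper semi-continuous point to set mappings", Ph.D. Dissertation, University of Michigan (1972).

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[16] H. Scarf, "The approximation of fixed points of a continuous mapping", *SIAM Journal on Applied Mathematics* 15 (1967) 1328–1343.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", *Advances in Neural Information Processing Systems* 29 (2016).
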